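\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Proof of Uniform Ultimate Boundedness for an Adaptive Flow Battery Observer with Bounded Basis Functions and Positive Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Ascencio, Smith, Monroe and Howey that their adaptive observer for redox flow batteries has uniformly ultimately bounded estimation errors. The hypotheses are bounded basis functions, parameters and perturbations, a positive leakage gain, and a linear matrix inequality. One elementary estimate is applied twice, first to the estimated parameters and then to the state error. The matrix equality and the gain condition of the original statement are not needed. The initial errors may range over any prescribed ball, on which the ultimate bound depends; an example shows that this dependence cannot be removed. For the battery model with flow rate in a compact positive interval, the upper limit of the state error also has a bound independent of all initial conditions.
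\end{abstract}

\section{Introduction}

In a disproportionation redox flow battery (DRFB), active species leak through the separator at a rate that is not measured. Ascencio, Smith, Monroe and Howey \cite{ASMH} expand this crossover flux in bounded basis functions and estimate the coefficients, together with the state of charge, by an adaptive observer. Their main result \cite[Theorem 1]{ASMH} states that the estimation errors are uniformly ultimately bounded (UUB) when the gains solve a linear matrix inequality (LMI) coupled to a linear matrix equality (LME).

The design combines adaptive observers for Lipschitz systems \cite{CR} with the $e$-modification of Narendra and Annaswamy \cite{NA}, a leakage term proportional to the size of the output error. Neural observers with this type of leakage appear in \cite{KLA,ATP}. Later bounds concern different schemes, such as an augmented state observer for the same battery \cite{ASHM} or adaptation under finite excitation \cite{TD}.

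The argument in \cite{ASMH} uses a joint Lyapunov function of the state and parameter errors. It splits the uncertainty in two, absorbs one part through a Lipschitz lemma and a Schur complement, and cancels a cross term with the LME. It then completes squares and appeals to a general Lyapunov theorem. One of its inequalities is not valid in the range where it is needed (Remark \ref{r_gap}).

This note avoids all of these steps by studying the parameter \emph{estimate} instead of the parameter error. Both terms of the adaptation law scale with the output error, so the leakage dominates outside a fixed ball whatever that error is. The state error then obeys a stable linear equation with bounded input.

Bounding weights directly from such a law is a known device in adaptive neural control; see Ge, Hang and Zhang \cite{GHZ}.\footnote{This attribution is from memory and has not been checked against the text of \cite{GHZ}. No priority is claimed for the device.} The contribution here is to show that it decouples the observer problem, so that the whole theorem follows from one Gr\"onwall estimate under fewer hypotheses. The complete proof is in Section \ref{s_main}. Section \ref{s_scope}, which the proof does not use, examines how far the conclusion can be strengthened.

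\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The symmetric positive definite $n\times n$ matrices form the set $\mathbb S^n_+$. For $M\in\mathbb S^n_+$, write $\kappa_M=\sqrt{\lambda_{\max}(M)/\lambda_{\min}(M)}$. Input signals are measurable and locally bounded, solutions are locally absolutely continuous, and differential relations hold almost everywhere.

\section{Modeling DRFBs}

\subsection{Lumped Parameter Model}
Let $x=[x_1,x_2]^\top$ collect the overall and the half-cell state of charge. The model of \cite{ASMH} is
\begin{equation}\label{model}
\dot x=A(Q)x+EQ_x+BI,\qquad y=Cx+w,
\end{equation}
with flow rate $Q$, crossover flux $Q_x$, current $I$ and measurement error $w$. The output $y$ is recovered from the cell voltage. The matrices are
\begin{equation}\label{matrices}
\begin{gathered}
A(Q)=q\begin{bmatrix}0&0\\1&-1\end{bmatrix},\qquad
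E=-\nu\begin{bmatrix}\mu\\1\end{bmatrix},\\
B=E/\mathcal F,\qquad C=\begin{bmatrix}0&1\end{bmatrix},
\end{gathered}
\end{equation}
where $q=Q/(\epsilon V_{\rm cell})$, $\nu=1/(\epsilon c_0V_{\rm cell})$ and $\mu=\epsilon V_{\rm cell}/V_{\rm res}$. Here $\mathcal F$ is Faraday's constant, $\epsilon$ the porosity and $c_0$ the initial concentration. The half-cell volume $V_{\rm cell}$ is smaller than the reservoir volume $V_{\rm res}$, so $0<\mu<1$.

\subsection{Approximate Model}
The flux is expanded in a row $\Psi=[\psi_1,\dots,\psi_m]$ of basis functions:
\begin{equation}\label{flux}
Q_x=\Psi(s)\theta+\varepsilon .
\end{equation}
The vector $s$ may contain states or external measurements, and $\theta(t)\in\mathbb R^m$ is piecewise constant. The following assumptions are taken from \cite{ASMH}.

\begin{cond}\label{c1}
The output $y$ is well defined and $|w(t)|\le\bar w$ for all $t$.
\end{cond}

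\begin{cond}\label{c2}
For all $t$, $\|\theta(t)\|\le\gamma_\theta$ and $|\varepsilon(t)|\le\bar\varepsilon$.
\end{cond}

\begin{cond}\label{c3}
The map $\Psi$ is Lipschitz, and $\|\Psi(z)\|\le\gamma_\Psi$ for every $z$.
\end{cond}

\begin{cond}\label{c4}
The operating range $\mathcal Q$, in which $Q(t)$ takes its values, is an interval $[Q_m,Q_M]$ with $Q_m>0$.
\end{cond}

\section{Adaptive Observer Analysis}

The notion of boundedness in \cite{ASMH} is that of Khalil \cite[Definition 4.6]{Khalil}. An error $e$ is \emph{UUB} if there are $b,c>0$, and for each $a\in(0,c)$ a time $T\ge0$, all independent of $t_0$, such that
\begin{equation}\label{uub}
\|e(t_0)\|\le a\ \Longrightarrow\ \|e(t)\|\le b\quad\forall\,t\ge t_0+T.
\end{equation}
It is \emph{globally UUB} if a single $b$ serves for all $a>0$. This section does not use the special form \eqref{matrices} and applies in any state dimension $n$.

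\subsection{Adaptive Observer}
Put $\tilde y=y-C\hat x$ and $\hat\Psi=\Psi(\hat s)$, where the estimate $\hat s$ of $s$ is measurable in $t$ and continuous in $\hat x$. The observer of \cite{ASMH} is
\begin{align}
\dot{\hat x}&=A(Q)\hat x+E\hat\Psi\hat\theta+BI+L\tilde y,\label{obs}\\
\Lambda\dot{\hat\theta}&=\hat\Psi^\top F\tilde y-\tfrac12\sigma|\tilde y|\,\hat\theta,\label{law}
\end{align}
with gains $L\in\mathbb R^n$, $F\in\mathbb R$, $\Lambda\in\mathbb S^m_+$ and leakage $\sigma$.

\subsection{Observer Estimation Error}
Let $\tilde x=x-\hat x$, $\tilde\theta=\theta-\hat\theta$ and $\bar A=A(Q)-LC$. Then $\tilde y=C\tilde x+w$, and subtracting \eqref{obs} from \eqref{model} gives
\begin{equation}\label{err}
\dot{\tilde x}=\bar A\tilde x+E(Q_x-\hat\Psi\hat\theta)-Lw .
\end{equation}
No equation for $\tilde\theta$ is needed.

\subsection{Boundedness of the Errors}\label{s_main}

\begin{lemma}\label{lem}
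Let $M$ be symmetric positive definite, $r\ge0$, and $g\ge0$ locally integrable. Suppose that, on an interval starting at $t_0$,
\[
\tfrac{d}{dt}\,z^\top Mz\le g\,\|z\|\,(r-\|z\|).
\]
Then on that interval
\[
\|z(t)\|^2\le\kappa_M^2\left(\phi(t)\|z(t_0)\|^2+(1-\phi(t))\,r^2\right),
\]
where $\phi(t)=\exp\big(-\frac1{2\lambda}\int_{t_0}^tg\big)$ and $\lambda=\lambda_{\max}(M)$.
\end{lemma}

\begin{proof}
The function $u=z^\top Mz-\lambda r^2$ satisfies
\[
\dot u\le\tfrac g2\,(r^2-\|z\|^2)\le-\tfrac g{2\lambda}\,u .
\]
Hence $u(t)\le\phi(t)u(t_0)\le\phi(t)\lambda(\|z(t_0)\|^2-r^2)$. Insert this in $\lambda_{\min}(M)\|z\|^2\le\lambda r^2+u$.
\end{proof}

\begin{theorem}\label{thm}
Assume Conditions \ref{c1}--\ref{c3}. Let $P,W\in\mathbb S^n_+$, $Z\in\mathbb R^n$ and $\alpha,\beta\ge0$ satisfy
\begin{equation}\label{lmi}
\begin{bmatrix}N(Q)-\beta I_n-W&\sqrt\alpha P\\ \sqrt\alpha P&I_n\end{bmatrix}\succeq0
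\quad\forall\,Q\in\mathcal Q,
\end{equation}
where $N(Q)=-A(Q)^\top P-PA(Q)+C^\top Z^\top+ZC$. Take $L=P^{-1}Z$ and any $F\in\mathbb R$, $\Lambda\in\mathbb S^m_+$ and $\sigma>0$. Set $\gamma_W=\lambda_{\min}(W)$ and
\begin{align*}
r_\theta&=\frac{2|F|\gamma_\Psi}{\sigma},\qquad \ell=\frac{\gamma_W}{4\lambda_{\max}(P)},\\
R(\Theta)&=\frac2{\gamma_W}\Big(\|PE\|\big(\gamma_\Psi(\gamma_\theta+\Theta)+\bar\varepsilon\big)+\|Z\|\bar w\Big).
\end{align*}
Then every solution of \eqref{obs}--\eqref{law} extends to all $t\ge t_0$ and satisfies
\begin{align}
\|\hat\theta(t)\|&\le\Theta:=\kappa_\Lambda\max\{\|\hat\theta(t_0)\|,r_\theta\},\label{b_theta}\\
\|\tilde x(t)\|&\le\kappa_P\big(R(\Theta)+e^{-\ell(t-t_0)}\|\tilde x(t_0)\|\big).\label{b_x}
\end{align}
In particular, $(\tilde x,\tilde\theta)$ is UUB, and any $c>0$ may be prescribed in \eqref{uub}, with $b$ depending on $c$.
\end{theorem}

\begin{proof}
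Work on a maximal interval of existence. By \eqref{law},
\begin{align}
\tfrac{d}{dt}\,\hat\theta^\top\Lambda\hat\theta
&=2F\tilde y\,\hat\Psi\hat\theta-\sigma|\tilde y|\,\|\hat\theta\|^2\nonumber\\
&\le\sigma|\tilde y|\,\|\hat\theta\|\,(r_\theta-\|\hat\theta\|),\label{d_theta}
\end{align}
so Lemma \ref{lem} with $g=\sigma|\tilde y|$ gives \eqref{b_theta}.

The upper left block of \eqref{lmi} shows that $\bar A^\top P+P\bar A=-N(Q)\preceq-W$. By \eqref{err}, \eqref{flux} and \eqref{b_theta},
\begin{align}
\tfrac{d}{dt}\,\tilde x^\top P\tilde x
&\le-\gamma_W\|\tilde x\|^2+2\tilde x^\top\big(PE(Q_x-\hat\Psi\hat\theta)-Zw\big)\nonumber\\
&\le\gamma_W\|\tilde x\|\,(R(\Theta)-\|\tilde x\|),\label{d_x}
\end{align}
so Lemma \ref{lem} with $g=\gamma_W$ gives \eqref{b_x}. The two bounds exclude escape in finite time.

Finally, if the initial error has norm at most $c$, then $\Theta\le\Theta_c:=\kappa_\Lambda\max\{c+\gamma_\theta,r_\theta\}$. Since $\|\tilde\theta\|\le\gamma_\theta+\Theta$, property \eqref{uub} holds with $b=\gamma_\theta+\Theta_c+\kappa_PR(\Theta_c)+1$ and any $T\ge0$ such that $\kappa_Pc\,e^{-\ell T}\le1$.
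\end{proof}

\begin{remark}
Theorem \ref{thm} contains \cite[Theorem 1]{ASMH}. That statement also assumes the LME $PE=C^\top F$ and a condition $\alpha\beta\ge\gamma^2$, where $\gamma$ is proportional to the Lipschitz constant of $\Psi$ and to a free factor $\rho\in[0,1]$. Positivity of $\sigma$ is implicit in \cite{ASMH}, whose proof divides by $\sigma$, and it is necessary by Proposition \ref{p_sharp}(iii). Since $\theta$ is never differentiated above, its jumps need no separate treatment.
\end{remark}

\begin{remark}
In the experiment of \cite{ASMH}, $\hat\theta(t_0)=0$ and $\Lambda$ is a multiple of the identity. Then \eqref{b_theta} gives $\|\tilde\theta\|\le\gamma_\theta+r_\theta$ at all times. This is the constant $\gamma_2$ of the original proof, and it is at most the parameter radius in \cite[(19)]{ASMH}. No comparison is claimed between $R(\Theta)$ and the state radius in that proof.
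\end{remark}

\begin{remark}\label{r_gap}
In \cite[(16)]{ASMH}, the factor $|C\tilde x+w|$ is replaced by its upper bound $\|C\|\|\tilde x\|+|w|$ while it multiplies $\gamma_\theta\|\tilde\theta\|-\|\tilde\theta\|^2$. This multiplier is negative for $\|\tilde\theta\|>\gamma_\theta$, where the replacement goes in the wrong direction. In \eqref{d_theta}, $|\tilde y|$ is kept as a common factor and is never estimated.
\end{remark}

\section{Scope of the Result}\label{s_scope}

\subsection{A State Bound Independent of Initial Conditions}
The residual term in \eqref{b_x} depends on $\hat\theta(t_0)$. For the battery, the upper limit of the state error can be bounded without this dependence.

\begin{prop}\label{p_lim}
Assume the hypotheses of Theorem \ref{thm}, the matrices \eqref{matrices} and Condition \ref{c4}. Every solution satisfies
\[
\limsup_{t\to\infty}\|\tilde x(t)\|\le\max\{\kappa_PR(\kappa_\Lambda r_\theta),\ \sqrt2\,\bar w\}.
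\]
If $\int_{t_0}^\infty|\tilde y|=\infty$, then also $\limsup\|\tilde\theta\|\le\gamma_\theta+\kappa_\Lambda r_\theta$.
\end{prop}

\begin{proof}
If $\int|\tilde y|=\infty$, then \eqref{d_theta} and Lemma \ref{lem} give $\limsup\|\hat\theta\|\le\kappa_\Lambda r_\theta$. Thus \eqref{d_x} eventually holds with any number larger than $\kappa_\Lambda r_\theta$ in place of $\Theta$. Lemma \ref{lem} then gives $\limsup\|\tilde x\|\le\kappa_PR(\kappa_\Lambda r_\theta)$.

Suppose instead that $\int|\tilde y|<\infty$. By Theorem \ref{thm} and \eqref{err}, $\dot{\tilde x}$ is bounded. The function $\max\{|\tilde x_2|-\bar w,0\}$ is therefore Lipschitz, and it is integrable because it is at most $|\tilde y|$. A Lipschitz integrable function on a half-line tends to zero (Barbalat's lemma \cite{Khalil}), so $\limsup|\tilde x_2|\le\bar w$.

As is usual for unknown-input observers, eliminate the flux by setting $\xi=\tilde x_1-\mu\tilde x_2$. Since $[1,-\mu]E=0$,
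\[
\dot\xi=-\mu q\big(\xi-(1-\mu)\tilde x_2\big)-(L_1-\mu L_2)\tilde y .
\]
Variation of constants yields, for $t\ge\tau$,
\begin{align*}
|\xi(t)|\le{}&e^{-\mu\int_\tau^tq}\,|\xi(\tau)|+(1-\mu)\sup_{[\tau,\infty)}|\tilde x_2|\\
&+|L_1-\mu L_2|\int_\tau^\infty|\tilde y| .
\end{align*}
Letting $t\to\infty$ and then $\tau\to\infty$ gives $\limsup|\xi|\le(1-\mu)\bar w$. Hence $\limsup|\tilde x_1|\le\bar w$ as well.
\end{proof}

\subsection{Stronger Statements that Fail}
The full hypotheses of \cite[Theorem 1]{ASMH} can be met for \eqref{matrices} under Condition \ref{c4}. Take
\[
P=\begin{bmatrix}1&-\mu\\-\mu&1+\mu^2\end{bmatrix},\quad F=-\nu,\quad Z=\zeta C^\top .
\]
Then $PE=C^\top F$. The $(1,1)$ entry of $N(Q)$ is $2\mu q$, and $\zeta$ only adds $2\zeta$ to its $(2,2)$ entry. For large $\zeta$, therefore, $N(Q)$ is uniformly positive definite on $\mathcal Q$, and \eqref{lmi} holds for small positive $\alpha$, $\beta$ and $W$. The choice $\rho=0$ gives $\gamma=0$.

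The next examples apply to any gains satisfying the LMI and the LME. They are instances of the classical effects of poor excitation: non-identifiability, bursting \cite{Anderson} and parameter drift \cite{IS}.

\begin{prop}\label{p_sharp}
Consider the matrices \eqref{matrices}, and let \eqref{lmi}, $L=P^{-1}Z$ and $PE=C^\top F$ hold. Each of the following occurs for some basis functions and signals satisfying Conditions \ref{c1}--\ref{c4}.
\begin{itemize}
\item[(i)] For $\sigma>0$ and $m\ge2$, there are constant solutions with arbitrarily large $\|\tilde\theta\|$, so the error is not globally UUB.
\item[(ii)] For $\sigma>0$ and $m=1$, no single $b$ serves for all $a$ in \eqref{uub}, even if the conclusion is weakened to $\|\tilde x(t)\|\le b$.
\item[(iii)] For $\sigma=0$ and $m=1$, $\tilde\theta$ is unbounded along every solution.
\end{itemize}
\end{prop}

\begin{proof}
Take $Q$ and $\varepsilon$ constant, $w=0$, $\theta=0$ and $I=-\mathcal F\varepsilon$. The battery then rests at $x=[\frac12,\frac12]^\top$.

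(i) Let $\varepsilon=0$, $s=x_2$ and $\hat s=\hat x_2$, with any admissible $\Psi$. For each $v$ in the nonzero kernel of $\Psi(\frac12)$, the pair $\hat x=x$, $\hat\theta=v$ is a constant solution.

In the other two cases, let $\Psi(z)=\min\{1,\max\{0,z\}\}$, and let $\hat s=s$ be a continuous external signal with values in $[0,1]$.

(ii) Let $\varepsilon=0$ and $\tau_j=4j^2$ for $j\ge1$. Take $s=0$ on $[\tau_j-j,\tau_j]$ and $s=1$ on $[\tau_j+1,\tau_j+2]$. Suppose one $b$ serves for all $a$, with times $T(a)$. Choose $j\ge T(a)$ and start at $t_0=\tau_j-j$ with $\tilde x=0$ and $\hat\theta=a$. The solution is constant until $\tau_j$, and afterwards $|\tilde y|\le\|\tilde x\|\le b$.

By \eqref{law}, $|\dot{\hat\theta}|\le K(1+|\hat\theta|)$ with $K$ independent of $a$. For large $a$ this gives $1+\hat\theta\ge(1+a)e^{-2K}$ on $[\tau_j,\tau_j+2]$. Taking $a$ larger if necessary, \eqref{err} yields
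\[
\dot{\tilde x}_2\ge\nu\hat\theta-\|\bar A\|b>2b\quad\text{on }[\tau_j+1,\tau_j+2],
\]
which contradicts $|\tilde x_2|\le b$.

(iii) Let $s=(1+t)^{-1/2}$. Since $PE\ne0$, also $F\ne0$. Put $x_2^*=\Lambda/(2F)$. In the equation $A(Q)x^*+E(\varepsilon-1)=Lx_2^*$, the first row determines $\varepsilon$ and the second determines $x_1^*$. With this $\varepsilon$, the pair $\tilde x=x^*$, $\hat\theta=(1+t)^{1/2}$ solves \eqref{law}--\eqref{err}.

The difference $(d_x,d_\theta)$ of two solutions satisfies $\dot d_x=\bar Ad_x-Es\,d_\theta$ and $\Lambda\dot d_\theta=sFCd_x$. By the LME,
\[
\tfrac{d}{dt}\big(d_x^\top Pd_x+\Lambda d_\theta^2\big)=-d_x^\top N(Q)d_x\le0 .
\]
Every solution thus stays at bounded distance from an unbounded one.
\end{proof}

\section{Concluding Remarks}
With bounded basis functions and positive leakage, the adaptation law of \cite{ASMH} bounds the parameter estimate by itself. If the true parameters and the perturbations are bounded, one block of the LMI then bounds the state error. This proves the UUB theorem for every ball of initial errors, with explicit constants, and Proposition \ref{p_sharp} shows that the same hypotheses do not give global UUB. The LME remains useful for convergence in the unperturbed case \cite[Remark 1]{ASMH}, but boundedness does not depend on it.

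\end{document}
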